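# A Short Proof of Safe Platooning under Input Constraints with Link-Wise Velocity String Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the theorem of Trakas, Bechlioulis and Berger on funnel control of platoons with braking and propulsion limits. The theorem assumes bounded loads and leader motion, sufficient actuator authority and time headway, admissible initial states, uniformly bounded design parameters, and an ideal standstill mechanism with a dwell time. It asserts global existence, collision avoidance, bounded signals and link-wise velocity string stability. Our proof rests on one observation: the maximum of the spare gap and a fixed multiple of the funnel width never increases. This replaces both the Lyapunov analysis of the transformed error and the construction of an auxiliary bound for the adaptive boundary. Under the same assumptions, the funnel never doubles in width, and the requested force never exceeds an actuator limit by more than it did initially. The bounds on the transformed error and the requested force are uniform in the platoon length provided that the feedback gains are bounded away from zero. The original proof also uses this condition, and we make it explicit.

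**Index Terms**—Funnel control; input constraints; set invariance; string stability; vehicle platoons.

## I. Introduction

Vehicles in a platoon have to keep their distance using a limited braking force. They should also avoid amplifying the speed changes of the vehicle in front, a requirement known as string stability [2]. Both tasks are harder when the vehicles differ, their parameters are uncertain, and each one senses only its predecessor.

Several designs address these tasks together. The nonlinear cruise controllers in [3] are safe and string stable. For identical double integrators, [4] obtains safety from the invariance of a set defined by a braking-distance margin. The funnel controller in [5] handles heterogeneous nonlinear vehicles, but does not limit their inputs.

Input limits have been treated in funnel control in two ways. A fixed funnel can be maintained if a feasibility condition ensures that the largest available input drives the error inward [6], [7]. Alternatively, the funnel may widen during saturation [8], as it does in the cruise controller of [9].

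The closest work to ours is [1], where Trakas, Bechlioulis and Berger combine a widening funnel with a braking-distance term and a standstill mechanism. Their Theorem 1 establishes safety and link-wise velocity string stability under explicit parameter conditions. The main part of its proof differentiates the squared transformed error. It then chooses a threshold for this error and a bound for the adaptive boundary so that several coupled inequalities hold at once. We know of no other proof.

We show that this construction can be avoided. Let $y$ be the gap in excess of the spacing policy and let $w$ be the funnel width. Propulsion saturates exactly when $y\ge\bar zw$, for a constant $\bar z\in(\frac12,1)$. Under the headway condition of [1], $y$ cannot grow while propulsion is saturated, and $w$ cannot grow otherwise. Hence $\max\{y,\bar zw\}$ is nonincreasing.

This paper contributes the following.

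- **(C1)** We prove all assertions of [1, Theorem 1] under its hypotheses, which are restated in Assumptions 1–4. These include the positive lower bound on the gains that is used, but not displayed, in [1]; see Remark 1. No result of [1] is invoked.
- **(C2)** Under the same hypotheses, the proof gives explicit bounds on the funnel width and the requested force. It also replaces the worst-case braking distance in the velocity estimate by the initial one.

Maxima of scaled variables are familiar Lyapunov functions in small-gain theory and for monotone systems [10], [11]. The use of an inward-pointing saturated input follows [6], [7]. The force estimates, the continuation argument and the idea of deducing velocity bounds from the gap are adapted from [1]. The new ingredient is the nonincreasing maximum for this closed loop.

### A. Nomenclature

We write $[r]_+=\max\{r,0\}$. The function $\mathcal T(r):=r\cosh^2(r/2)$ is an odd increasing bijection of $\mathbb R$ with $|\mathcal T(r)|\ge|r|$. Suprema and infima over $i$ range over all vehicles and all platoon lengths. Relations involving derivatives, forces or modes are understood almost everywhere in time.

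### B. Vehicle dynamics

A leader with position $x_0$ is followed by $N$ vehicles with dynamics

$$\dot x_i=v_i,\qquad m_i\dot v_i=\varphi_i:=u_i-f_i(t,x_i,v_i)+d_i(t),\tag{1}$$

where $d_i$ is a measurable disturbance and

$$f_i(t,x,v)=m_ig\sin\theta_i(x)+\big(c_{\rho,i}(t,x)v^2+m_igC_{i,r}\big)\operatorname{erf}(\kappa v).$$

Here $g$ is the gravitational acceleration, $\theta_i$ the road slope, $c_{\rho,i}$ the lumped drag coefficient, $C_{i,r}$ the rolling friction coefficient, and $\kappa>0$. The gaps $q_i:=x_{i-1}-x_i$ are initially positive.

**Assumption 1.** The leader velocity $v_0=\dot x_0$ takes values in $[0,\bar v_0]$ and has Lipschitz constant $\bar a_0$.

**Assumption 2.** With constants independent of $i$ and $N$,

$$0<\underline m\le m_i\le\bar m,\quad |\theta_i|\le\bar\theta<\tfrac\pi2,\quad |d_i|\le\bar d,\quad 0\le c_{\rho,i}\le\bar c_\rho,\quad 0\le C_{i,r}\le\bar C_r.$$

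Each $f_i$ is measurable in $t$ and locally Lipschitz in $(x,v)$, uniformly on compact time intervals.

### C. Control objectives

The gaps must stay positive, and the inputs must satisfy

$$\underline u_i:=-c_{d,i}m_ig\ \le\ u_i\ \le\ \bar u_i:=c_{a,i}m_ig,\tag{2}$$

where $0<\underline c_d\le c_{d,i}\le\bar c_d$ and $0<\underline c_a\le c_{a,i}\le\bar c_a$. Set

$$n_i(t):=\min\Big\{v_i(0),\min_{[0,t]}v_{i-1}\Big\},\qquad N_i(t):=\max\Big\{v_i(0),\max_{[0,t]}v_{i-1}\Big\}.$$

*Link-wise velocity string stability* [1] means that a single constant $\Theta$ satisfies

$$n_i(t)-\Theta\le v_i(t)\le N_i(t)+\Theta\tag{3}$$

for all $N$, $i$, $t\ge0$ and all admissible leader motions.

### D. Organization of the paper

Section II recalls the controller and rewrites it in convenient coordinates. Section III states the theorem, Section IV evaluates its bounds in an example, and Section V concludes. The Appendix contains the proof.

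## II. Decentralized control design

The design in this section is that of [1].

### A. Low-level standstill mechanism

**Assumption 3.** Each follower has two modes. In *drive* it obeys (1), and in *hold* it satisfies $\dot x_i=v_i=0$. The switching rules are

$$\text{drive}\to\text{hold}:\ v_i=0\text{ and }\varphi_i\le0,\qquad\quad\text{hold}\to\text{drive}:\ \varphi_i>0.\tag{4}$$

The initial mode is hold exactly if $v_i(0)=0$ and $\varphi_i(0)\le0$. As in [1], event detection at $v_i=0$ is ideal, so the switching times are well defined and no event is missed. Consecutive switches of vehicle $i$ are at least $\tau_{d,i}>0$ apart.

### B. Braking distance

Put $\varpi:=\sin\bar\theta+\bar d/(\underline mg)$ and $\delta:=g(\underline c_d-\varpi)$. Condition (P1) below makes $\delta$ positive. Define

$$d_{b,i}:=\sigma_a\Big(\frac{v_i^2-v_{i-1}^2}{2\delta}\Big),$$

where $\sigma_a\in C^1(\mathbb R)$ vanishes on $(-\infty,0]$ and $0\le\sigma_a'\le1$. For nonnegative velocities it follows that

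$$0\le d_{b,i}\le\frac{v_i^2}{2\delta},\qquad d_{b,i}=0\ \text{ if }v_i\le v_{i-1}.\tag{5}$$

### C. High-level control design

The parameters $\lambda,\mu,\gamma,v_{\max},k_i,\ell_i^a,\psi^a_{f,i},\psi^d_{f,i}$ are positive. For $v<v_{\max}$ let

$$h(v):=\lambda v+\frac{\mu v^2}{v_{\max}-v}.$$

On $[0,v_{\max})$ we have $h'\ge\lambda$, and $h$ maps this interval onto $[0,\infty)$. The controller is

$$\begin{aligned}
e_i&=-q_i+d_{b,i}+h(v_i)+\psi^d_{f,i},\qquad \xi_i=\frac{2e_i-\psi^d_{f,i}-\psi_i^a}{\psi^d_{f,i}-\psi_i^a},\\
\epsilon_i&=\ln\frac{1+\xi_i}{1-\xi_i},\qquad u_{d_i}=-\frac{k_i\epsilon_i}{1-\xi_i^2},\qquad u_i=\operatorname{sat}_{\underline u_i}^{\bar u_i}(u_{d_i}),\\
\dot\psi_i^a&=-\ell_i^a(\psi_i^a+\psi^a_{f,i})+s_\gamma(-\xi_i)\frac{u_i-u_{d_i}}{1-\xi_i},\qquad \psi_i^a(0)=-\psi^a_{f,i}.
\end{aligned}\tag{6}$$

Here $s_\gamma$ equals $\gamma$ on $[0,\infty)$ and $0$ elsewhere. The saturation is the projection onto $[\underline u_i,\bar u_i]$, so (2) holds by construction.

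We work with the *spare gap*, the *funnel width* and their ratio:

$$y_i:=q_i-h(v_i)-d_{b,i},\qquad w_i:=\psi^d_{f,i}-\psi^a_i,\qquad z_i:=y_i/w_i.$$

Then $\xi_i=1-2z_i$, so the funnel is the region $0<y_i<w_i$. Its initial width is $w_i^0:=\psi^d_{f,i}+\psi^a_{f,i}$. Since $\xi_i=\tanh(\epsilon_i/2)$, the controller becomes

$$u_{d_i}=-k_i\mathcal T(\epsilon_i)=K_i(z_i),\qquad K_i(z):=k_i\mathcal T\Big(\ln\frac z{1-z}\Big),\tag{7}$$

$$\dot w_i=-\ell_i^a(w_i-w_i^0)+\frac{\gamma}{2z_i}\,[u_{d_i}-\bar u_i]_+.\tag{8}$$

To check (8), note that $\xi_i\le0$ gives $u_{d_i}\ge0$ and hence $u_{d_i}-u_i=[u_{d_i}-\bar u_i]_+$. For $\xi_i>0$, this positive part and $s_\gamma(-\xi_i)$ both vanish.

The map $K_i:(0,1)\to\mathbb R$ is an increasing bijection with $K_i(\frac12)=0$. The saturation thresholds therefore satisfy

$$0<\underline z_i:=K_i^{-1}(\underline u_i)<\tfrac12<\bar z_i:=K_i^{-1}(\bar u_i)<1.$$

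## III. Stability analysis

The constants $\underline\alpha,\bar a,\beta$ of [1] can be expressed through a single load bound $R$:

$$R:=g(\sin\bar\theta+\bar C_r)+\frac{\bar d+\bar c_\rho v_{\max}^2}{\underline m},\qquad \underline\alpha:=g\underline c_a-R,\qquad \bar a:=g\bar c_d+R,$$

$$\beta:=v_{\max}\Big(1+\frac{\max\{\bar a,\bar a_0\}}{\delta}\Big),\qquad \Delta:=\lambda\underline\alpha-\beta.$$

**Assumption 4.** The following conditions hold.

- **(P1)** *(Actuator authority)* $\bar c_a+\varpi\le\underline c_d$.
- **(P2)** *(Design speed)* $v_i(0)\ge0$, $\max\{\bar v_0,\sup_iv_i(0)\}<v_{\max}$, and $\underline\alpha>0$. The last inequality is the condition $v_{\max}<v_c$ of [1].
- **(P3)** *(Time headway)* $\Delta>0$.
- **(P4)** *(Barrier gain)* $\Gamma_i^0:=q_i(0)-d_{b,i}(0)>\lambda v_i(0)$, and
$$\mu<\inf_{i:\,v_i(0)>0}\frac{(\Gamma_i^0-\lambda v_i(0))(v_{\max}-v_i(0))}{v_i(0)^2}.$$
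- **(P5)** *(Initial funnel)* Let $r_i^a:=\mathcal T^{-1}(\bar u_i/k_i)$, $\phi_i^a:=1+\tanh(r_i^a/2)$ and
$$\bar\xi_i^0:=\tanh\bigg(\frac12\,\mathcal T^{-1}\Big(\frac{\bar u_i}{k_i}+\frac{2\Delta\phi_i^a}{(2-\phi_i^a)\gamma k_i}\Big)\bigg).$$
Then $2y_i(0)/(1+\bar\xi_i^0)<w_i^0<2y_i(0)/(1-\bar\xi_i^0)$.
- **(P6)** *(Uniformity)* $\sup_i(\psi^a_{f,i}+\psi^d_{f,i}+k_i+\ell_i^a)<\infty$ and $\underline k:=\inf_ik_i>0$.

Condition (P5) says that $|\xi_i(0)|<\bar\xi_i^0$. By (7) and the identity $\phi_i^a/(2-\phi_i^a)=e^{r_i^a}$, it is equivalent to

$$0<z_i(0)<1\quad\text{and}\quad|u_{d_i}(0)|<\bar u_i+\frac{2\Delta}\gamma e^{r_i^a}.\tag{9}$$

**Remark 1** (The lower bound on the gains). As displayed in [1], (P6) bounds only the *sum* of the four parameters from below. However, Step 4 of the proof in [1] divides by $\inf_ik_i$, so we read (P6) as including $\underline k>0$.

Without this condition, even the initial values of $\epsilon_i$ and $u_{d_i}$ need not be uniformly bounded. Take data satisfying (P1)–(P3) with $v_i(0)=0$, and put $\psi^a_{f,i}=\psi^d_{f,i}=\frac12$, $\ell_i^a=1$ and $k_i=1/i$. Choose $q_i(0)=z_i(0)\in(0,1)$ so that $u_{d_i}(0)=\bar u_i+\Delta e^{r_i^a}/\gamma$. Then (P4), (9) and the displayed version of (P6) hold. But $r_i^a\to\infty$, so $u_{d_i}(0)\to\infty$ and $|\epsilon_i(0)|>r_i^a\to\infty$.

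A *solution* on $[0,\omega)$ consists of locally absolutely continuous functions $(x_i,v_i,\psi_i^a)_{i=1}^N$, together with modes that switch finitely often on compact intervals. It satisfies the initial conditions, the dynamics in Assumption 3, and (6). Its graph lies in the domain of the controller,

$$\mathcal X:=\{(t,x,v,\psi^a):\ t\ge0,\ v_i<v_{\max},\ 0<y_i<w_i\ \text{ for all }i\}.$$

A solution is *maximal* if it has no proper extension to the right. Put $W_i:=\sup_{[0,\omega)}w_i$, and define the following constants, which do not depend on $i$ or $N$:

$$W:=2\sup_iw_i^0,\qquad U_0:=\bar c_d\bar mg,\qquad U:=U_0+\frac{2\Delta}\gamma e^{U_0/\underline k}.$$

Assertions (i)–(iv) below are [1, Theorem 1] with explicit constants. Assertion (v) is additional.

**Theorem 1.** *Let Assumptions 1–4 hold. The closed loop (1), (4), (6) has a solution, and each solution extends to a maximal one. Every maximal solution has the following properties, for all $i$ and $t\ge0$.*

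*(i) Global existence: $\omega=\infty$.*

*(ii) Collision avoidance: $x_i(t)<x_{i-1}(t)$.*

*(iii) Speed limit and uniform bounds: $0\le v_i(t)<v_{\max}$ and*

$$|\psi_i^a(t)|\le W,\qquad|u_{d_i}(t)|\le U,\qquad|\epsilon_i(t)|\le U/\underline k.$$

*(iv) Link-wise velocity string stability: $W_i\le W$ and*

$$h^{-1}\big([h(n_i(t))-W_i]_+\big)\le v_i(t)<h^{-1}\Big(h(N_i(t))+W_i+\frac{N_i(t)^2}{2\delta}\Big).\tag{10}$$

*In particular, (3) holds with $\Theta=\big(W+v_{\max}^2/(2\delta)\big)/\lambda$.*

*(v) Refined bounds: the term $N_i(t)^2/(2\delta)$ in (10) may be replaced by $d_{b,i}(0)$, and*

$$w_i^0\le w_i(t)\le W_i\le\max\{w_i^0,\ y_i(0)/\bar z_i\}<2w_i^0,\tag{11}$$

$$\min\{u_{d_i}(0),\underline u_i\}\le u_{d_i}(t)\le\max\{u_{d_i}(0),\bar u_i\}.\tag{12}$$

*Proof.* Full propulsion reduces the spare gap, and full braking does not. Together with (8), this makes $\max\{y_i,\bar z_iw_i\}$ nonincreasing and confines $z_i$ to a compact subinterval of $(0,1)$. Assertions (i)–(iii) follow. The velocity estimate comes from bounding the gap itself. The Appendix gives all details. ∎

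**Remark 2** (Use of the assumptions). The condition $\underline k>0$ and the force bound in (9) are used only for the two estimates in (iii) that involve $U$. Without them, (12) still bounds $u_{d_i}$ and $\epsilon_i$ for each vehicle. Thus everything except the uniformity of these two bounds also holds under the literal reading of (P6) in [1]. Condition (P4) is never used.

**Remark 3** (When the funnel adapts). Under Assumptions 1–4, the funnel of vehicle $i$ is constant whenever $u_{d_i}(0)\le\bar u_i$, by (11). If also $u_{d_i}(0)\ge\underline u_i$, then (12) gives $u_i=u_{d_i}$ for all time.

## IV. Example

Case 1 in [1] satisfies (P1)–(P6) with $\lambda=5$ s, $w_i^0=0.6$ m, $y_i(0)=0.54$ m, $\bar u_i/k_i=0.981$ and equal initial velocities. Hence $\bar z_i\approx0.696$ and $d_{b,i}(0)=0$.

Estimate (11) gives $W_i<0.78$ m in advance of any simulation. The width reported in [1] for the first follower reaches about $0.603$ m. By (v), property (3) holds here with $\Theta=0.16$ m/s. For comparison, the braking-distance term alone contributes about $1.31$ m/s to the offset in (iv).

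## V. Conclusion

Under Assumptions 1–4, the guarantees of [1] follow from three sign conditions and one nonincreasing maximum. The argument needs no derivative of the transformed error, and the adaptation gains enter the invariance step only through their signs. It does rely on the headway condition (P3), so it does not cover the smaller headways simulated in [1].

## Appendix: Proof of Theorem 1

We use one elementary comparison principle.

**Lemma 1.** *Let $F$ be absolutely continuous on $[0,T]$ and let $c\in\mathbb R$. If $\dot F\le0$ on $\{F>c\}$, then $F\le\max\{F(0),c\}$. If $\dot F\ge0$ on $\{F<c\}$, then $F\ge\min\{F(0),c\}$.*

*Proof.* Suppose that $F(t)>c$. Let $s$ be the last time in $[0,t]$ with $F(s)\le c$, or $s=0$ if there is none. Then $F>c$ on $(s,t]$, so $F(t)\le F(s)\le\max\{F(0),c\}$. For the second claim, consider $-F$. ∎

*Step 1: Local existence.* By (P2) and (9), the initial point lies in the relatively open set $\mathcal X$. For fixed modes, (7) and (8) show that the vector field on $\mathcal X$ is measurable in $t$, locally bounded, and locally Lipschitz in the state. By Carathéodory's theorem [12, §10], such a field has a unique local solution through each point.

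Restart the solution at each switch. The switching times do not accumulate, by Assumption 3. Thus solutions exist and extend to maximal ones. Moreover, if $\omega<\infty$, the graph of a maximal solution lies in no compact subset of $\mathcal X$. Otherwise the state would have bounded derivative, converge in $\mathcal X$ as $t\to\omega$, and could be continued.

At $v_i=0$, the rules (4) either hold the vehicle or let a positive force act on it. Hence $0\le v_i<v_{\max}$ on $[0,\omega)$. Fix a maximal solution and a follower. We drop its index and write $p:=v_{i-1}$.

*Step 2: The spare gap under saturation.* Assumption 2 gives $|f-d|\le mR$. By (P1), both actuator limits have modulus between $mg\underline c_a$ and $mg\bar c_d$. Therefore $|\dot v|\le\bar a$ in both modes, and

$$u=\bar u\ \Rightarrow\ \varphi\ge m\underline\alpha,\qquad\qquad u=\underline u\ \Rightarrow\ \varphi\le-m\underline\alpha.$$

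The acceleration bound applies to every follower, so $|\dot p|\le\max\{\bar a,\bar a_0\}$. With $\sigma_a'$ evaluated at $(v^2-p^2)/(2\delta)$, differentiation gives

$$\dot y=A-B\dot v,\qquad A:=p-v+\sigma_a'\frac{p\dot p}\delta,\qquad B:=h'(v)+\sigma_a'\frac v\delta.$$

Since $0\le v,p<v_{\max}$ and $0\le\sigma_a'\le1$, we have $|A|\le\beta$ and $B\ge\lambda$.

If $u=\bar u$, then $\varphi>0$, so the mode is drive and $\dot y\le\beta-\lambda\underline\alpha<0$. If $u=\underline u$ in drive mode, then $\dot y\ge\lambda\underline\alpha-\beta>0$. In hold mode, $v=\dot v=\sigma_a'=0$ and $\dot y=p\ge0$. In terms of the thresholds,

$$z\ge\bar z\ \Rightarrow\ \dot y\le0,\qquad\qquad z\le\underline z\ \Rightarrow\ \dot y\ge0.\tag{13}$$

*Step 3: A nonincreasing maximum.* By (8), $\dot w>0$ wherever $w<w^0$. Lemma 1 gives $w\ge w^0$, and then (8) yields

$$z\le\bar z\ \Rightarrow\ \dot w\le0.\tag{14}$$

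Consider the locally absolutely continuous function

$$V:=\max\{y,\ \bar zw\}.$$

Take a time $t>0$ at which $V$, $y$ and $w$ are differentiable and (13), (14) hold. If $z(t)\ge\bar z$, the nonnegative function $V-y$ vanishes at $t$, so $\dot V=\dot y\le0$. If $z(t)<\bar z$, then $V=\bar zw$ near $t$, so $\dot V=\bar z\dot w\le0$. Thus $V$ is nonincreasing.

Put $z^+:=\max\{z(0),\bar z\}<1$, so that $V(0)=z^+w^0$. Then

$$z=\frac yw\le\frac{V(0)}{w^0}=z^+,\qquad\qquad w\le\frac{V(0)}{\bar z}=\frac{z^+}{\bar z}\,w^0<2w^0.$$

On $\{z<\underline z\}$, (13) and (14) give $\dot z=(\dot y-z\dot w)/w\ge0$. By Lemma 1,

$$z\ge z^-:=\min\{z(0),\underline z\}>0.$$

The bounds on $w$ are (11). Applying the increasing map $K$ to $z^-\le z\le z^+$ gives (12).

*Step 4: Assertions (i)–(iii).* From $0<y<w\le W_i$ and (5),

$$0\le h(v)<q<h(v)+d_b+W_i.\tag{15}$$

In particular, the gap is positive. Suppose that $\omega<\infty$. Then all positions are bounded, and $\dot q=p-v\le v_{\max}$ together with (15) gives

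$$v\le h^{-1}\big(q(0)+v_{\max}\omega\big)<v_{\max}.$$

Also $z\in[z^-,z^+]$ and $w\in[w^0,2w^0]$. As this holds for every follower, the graph lies in a compact subset of $\mathcal X$, contrary to Step 1. This proves (i) and (ii).

The speed limit was noted in Step 1, and (11) gives $0<-\psi^a<W_i\le W$. Both actuator limits have modulus at most $U_0$, and $r^a\le\mathcal T(r^a)=\bar u/k\le U_0/\underline k$. Hence (9) gives $|u_d(0)|\le U$. By (7) and (12),

$$\underline k\,|\epsilon|\le|u_d|\le U,$$

which proves (iii).

*Step 5: The velocity bounds.* Fix $t\ge0$ and put $n:=n_i(t)$ and $Z:=N_i(t)$. On $[0,t]$, both $p$ and $v(0)$ lie in $[n,Z]$. Since $\dot q=p-v$, (5) and (15) give, on this interval,

$$\begin{aligned}
\dot q>0\ &\Rightarrow\ v<p\le Z\ \Rightarrow\ q<h(Z)+W_i,\\
\dot q<0\ &\Rightarrow\ v>p\ge n\ \Rightarrow\ q>h(n).
\end{aligned}$$

At time zero, (15) gives $h(n)<q(0)<h(Z)+W_i+d_b(0)$. Lemma 1 therefore yields

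$$h(n)\le q(t)\le h(Z)+W_i+d_b(0).\tag{16}$$

Because $h(v)<q$, we obtain

$$h(v(t))<h(Z)+W_i+d_b(0).$$

This is the upper bound in the refined form (v). It implies the upper bound in (10), since $d_b(0)\le v(0)^2/(2\delta)\le Z^2/(2\delta)$.

The lower bound in (10) is immediate if $v(t)\ge n$. Otherwise $v(t)<p(t)$, so $d_b(t)=0$. Then (15) and (16) give $h(v(t))>h(n)-W_i$. As $h(v(t))\ge0$, the lower bound follows.

Finally, $h'\ge\lambda$ converts (10) into

$$n-\frac W\lambda\le v(t)\le Z+\frac1\lambda\Big(W+\frac{v_{\max}^2}{2\delta}\Big).$$

This gives (3) with the stated $\Theta$, and completes the proof of (iv) and (v). ∎
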